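# Learning Implicitly below the Noise Level in Linear Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit learning answers queries with knowledge that is never written down, and so avoids the hardness of agnostic learning. For noisy data in linear arithmetic, the existing guarantee requires individual examples to witness that knowledge. With noise of scale $\sigma$ on $n$ variables, this can take a margin of order $\sigma\sqrt n$. We show that witnessing is unnecessary for three known noise processes: Gaussian noise, intervals with independent endpoints, and independent masking of bounded variables. Our algorithm is sound for every distribution. It accepts a clause whenever the clause follows, with Euclidean margin $\tau$, from the given constraints and some unknown, approximately valid system of linear inequalities. It runs in polynomial time for every fixed accuracy $\gamma$ and every fixed ratio $\sigma/\tau$, even when the noise exceeds the margin. For $\tau\ge 8\sigma/\sqrt\gamma$, a second algorithm is fully polynomial and needs only a second-moment bound on the noise. In contrast, rules that count failures on polynomially many examples need margin $\sigma n^{1/2-o(1)}$, and finding the inequalities explicitly is NP-hard.

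## 1 Introduction

Constraints on real quantities have exceptions, and the quantities are measured with error. Exceptions alone make constraints hard to find: even a single linear inequality is NP-hard to fit [Guruswami and Raghavendra, 2009]. Implicit learning [Khardon and Roth, 1997; Juba, 2013] avoids this search. It decides directly whether a query is approximately valid, and succeeds whenever suitable supporting knowledge exists.

Rader, Mocanu, Belle and Juba [2021] brought measurement error into this framework. Their algorithm, DecidePAC, represents each reading by a box and counts the boxes on which the query is not entailed. It can use any knowledge that is *witnessed*, that is, true throughout most boxes. However, a box of half-width $\sigma$ witnesses $w\cdot x\ge b$ only if its centre has slack $\sigma\|w\|_1$. For a dense unit vector this is $\sigma\sqrt n$, although independent errors move $w\cdot x$ by only about $\sigma$.

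We ask whether the advantage of implicit learning survives when individual examples are too noisy to witness the knowledge. It does, provided the examples are used jointly.

### 1.1 Algorithmic Contributions

1. **Any fixed noise level (Theorem 7).** Under the three noise processes above, implicit learning with margin $\tau$ takes polynomial time when $\sigma/\tau$ and $\gamma$ are fixed. The distribution is arbitrary, and the knowledge may fail on an $\epsilon-\gamma$ fraction of it, as in the noiseless theory. For clause queries, the knowledge may contain any number of dense inequalities. It may also be any Boolean formula over a fixed number $r$ of unknown linear forms.
2. **A fully polynomial regime (Theorem 11).** If $\tau\ge8\sigma\sqrt{r/\gamma}$, one semidefinite program suffices. The noise needs only bounded second moments, and may be unknown and depend on the example.
3. **Optimisation (Corollary 12).** Both algorithms bound the optimum of an unknown linear program, at the cost of enlarging its feasible region by $\tau$.

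### 1.2 Lower Bounds

1. Counting failures on polynomially many examples requires margin $\sigma n^{1/2-o(1)}$, whatever test is applied to each example (Theorem 14).
2. The dependence on $r$ and on $\sigma/\tau$ cannot be polynomial. For statistical query algorithms, neither can the dependence on $1/\gamma$ (Theorem 15).

The exponent in Theorem 7 is large, and we have not optimised it. Our results trade witnessing for a margin and assumptions on the noise, so they do not subsume the guarantee of DecidePAC for adversarial intervals.

## 2 Preliminaries

### 2.1 Logic

Formulas are Boolean combinations of strict or non-strict linear inequalities over $x\in\mathbb R^n$. We identify a formula with its set of models. A *clause* is a disjunction of inequalities.

The explicit knowledge base $\Delta$ is a conjunction of inequalities, and the query $\alpha$ is a conjunction of clauses. Thus $\Delta\wedge\neg\alpha$ is a disjunction of systems of inequalities, one per clause. After discarding the infeasible systems and taking closures, we obtain nonempty polyhedra $Q_1,\dots,Q_M$. Their union $Q$ is the closure of the set of counterexamples.

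Let $N\ge\max(n,2)$ be the input size. We write $|\cdot|$ for Euclidean and Hilbert norms, and $\|V\|_q=(\mathbb E|V|^q)^{1/q}$ for a random variable $V$. Readings are treated as exact numbers. The appendix deals with the precision of the convex programs.

### 2.2 PAC-Semantics

**Definition 1** ([Valiant, 2000]). A formula is *$(1-\epsilon)$-valid* under a distribution $D$ if $X\sim D$ satisfies it with probability at least $1-\epsilon$.

The learner sees noisy observations of independent draws from $D$. DecidePAC rejects if $\Delta\Rightarrow\alpha$ is not $(1-\epsilon-\gamma)$-valid. It accepts if $\Delta\wedge I\models\alpha$ for some $I$ that is witnessed with probability $1-\epsilon+\gamma$. We keep the first condition and change the second.

We use the regret bound for projected gradient steps [Zinkevich, 2003]. Let $K$ be closed and convex, let $y_1\in K$, and let $y_{j+1}$ be the projection of $y_j+g_j/\sqrt T$ onto $K$. For arbitrary vectors $g_j$ and every $y\in K$,

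$$\frac1T\sum_{j=1}^T\langle g_j,y-y_j\rangle\le\frac{|y-y_1|^2+\frac1T\sum_j|g_j|^2}{2\sqrt T}.\tag{1}$$

## 3 Use Case Example

A network has $n=10^4$ supply lines. Line $i$ has spare capacity $x_i$, which is read with standard Gaussian error. An operator asks whether some line usually has capacity to spare, so $\alpha=\bigvee_i(x_i>0)$.

Suppose that an unknown rule $w\cdot x\ge\tau$ holds on 95% of days, where $w$ is a nonnegative unit vector. The rule entails $\alpha$. On the other days the capacities may be arbitrarily negative, so averaging the readings does not help.

For $\tau=26$, a good day might have $x_i=0.26$ on every line. A box of half-width 5 around the readings contains the true values with probability about 99%. It entails $\alpha$ with probability about 1%, so DecidePAC rejects at $\epsilon=0.15$. The algorithm of Theorem 11 accepts, with $\gamma=0.1$. The algorithm of Theorem 7 accepts even for $\tau=0.1$, where the whole margin is a tenth of the error in one reading.

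## 4 Extending the Learning Model

### 4.1 Margins and Noise

**Definition 2** (Margin and rank). A formula $I$ *proves $\alpha$ from $\Delta$ with margin $\tau$* if $|x-q|\ge\tau$ for all $x\in I$ and $q\in Q$. Its *rank* is the dimension of the span of the coefficient vectors of its atoms.

For conjunctive knowledge, the rank that matters is bounded by the number of clauses in the query.

**Proposition 3.** *A satisfiable conjunction $I$ of any number of inequalities with margin $\tau>0$ entails a formula of rank at most $M$ with margin $\tau$. In particular, rank one suffices for a clause query.*

**Proof.** The closure of $I-Q_i$ is convex, and its point nearest the origin has length at least $\tau$. Let $w_i$ be the direction of that point. Then $w_i\cdot(x-q)\ge\tau$ for $x\in I$ and $q\in Q_i$. So $I$ entails the $M$ inequalities $w_i\cdot x\ge\tau+\sup_{q\in Q_i}w_i\cdot q$, whose conjunction has margin $\tau$. ∎

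**Definition 4.** Let $\epsilon,\gamma,\delta\in(0,1)$. An algorithm *decides $\alpha$ at rank $r$ and margin $\tau$* if, for every $D$, with probability at least $1-\delta$:

- it rejects if $\Delta\Rightarrow\alpha$ is not $(1-\epsilon-\gamma)$-valid; and
- it accepts if some $(1-\epsilon+\gamma)$-valid formula of rank at most $r$ proves $\alpha$ from $\Delta$ with margin $\tau$.

We split each observation into two parts. One is used to make a forecast and the other to check it.

**Definition 5** (Splittable noise). A noise process is *splittable at scale $\sigma$* if the following holds for each degree $m\ge2$. From one observation of $X$ and fresh randomness, we can compute in time $(2n)^{O(m^3)}$ an *anchor* $a\in\mathbb R^n$ and a linear functional $\xi$ on polynomials of degree at most $m$. With $U=(X-a)/\sigma$, they satisfy:

- **(N1)** $\|w\cdot U\|_q\le2\sqrt q$ for all unit vectors $w$ and all $q\ge2$.
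- **(N2)** $\mathbb E[\xi(p)\mid X,a]=p(U)$ for all $p$, and $\mathbb E\,\xi(u^\beta)^2\le(2n)^{O(m^3)}$ for all monomials $u^\beta$.

**Proposition 6.** *The following processes are splittable at scale $\sigma$.*

1. *We observe $Y=X+Z$, where $Z\sim\mathcal N(0,\Sigma)$ is independent of $X$ and $\Sigma\preceq\sigma^2\mathrm{Id}$ is known.*
2. *We observe intervals $[X_i-Z_i,\,X_i+Z_i']$. The $2n$ offsets have known laws on $[0,\sigma]$ and are independent of each other and of $X$.*
3. *$X\in[0,1]^n$, and each coordinate is revealed independently with known probability $\pi=1/\sigma\ge1/n$.*

**Proof.** In case 1, draw $Z'\sim\mathcal N(0,\Sigma)$ and set $a=Y+Z'$ and $a'=Y-Z'$. In case 2, set $a=X-Z+\mathbb EZ$ and $a'=X+Z'-\mathbb EZ'$. In both cases $V=(a'-X)/\sigma$ is independent of $(X,a)$. Both $U$ and $V$ satisfy the bound in (N1), by Gaussian moment bounds or Hoeffding's lemma.

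Let $\mathcal Tp(u)=\mathbb E\,p(u+V)$. The map $\mathrm{Id}-\mathcal T$ lowers degrees, so $\mathcal T^{-1}=\sum_{j=0}^m(\mathrm{Id}-\mathcal T)^j$. Put $\xi(p)=(\mathcal T^{-1}p)(U+V)$. This is computable because $U+V=(a'-a)/\sigma$, and its conditional expectation is $p(U)$. By Hölder's inequality, $\mathrm{Id}-\mathcal T$ multiplies the sum of absolute coefficients by at most $(1+2\sqrt m)^m$. Monomials in $U+V$ have second moment $m^{O(m)}$. This gives (N2).

In case 3, subsample the revealed coordinates to obtain two independent sets $A,A'$, each of rate $\pi/2$. This is possible because their union has rate at most $\pi$. Put $a_i=2X_i/\pi$ for $i\in A$, and $a_i=0$ otherwise. Given $X$, the $U_i$ are independent and centred, with ranges of length at most 2. This gives (N1). For (N2), take

$$\xi(u^\beta)=\prod_{i:\beta_i>0}\frac2\pi\,\mathbf 1[i\in A']\,U_i^{\beta_i}.\qquad∎$$

**Theorem 7** (Implicit learning without witnessing). *Suppose the noise is splittable at scale $\sigma$. Let $1\le r\le n$, $\tau>0$ and $\rho=\max(1,\sigma/\tau)$. The algorithm ForecastPAC decides $\alpha$ at rank $r$ and margin $\tau$, with running time and number of examples at most*

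$$N^{(2r\rho/\gamma)^{O(r)}}\log(2/\delta).$$

The algorithm is a game. A forecaster sees the anchor and describes where $X$ might lie, claiming as much probability for counterexamples as it can. An auditor uses $\xi$ to penalise systematic errors. We show that the forecaster can earn nearly $D(Q)$ against any auditor. If suitable knowledge $I$ exists, one fixed audit holds every forecaster to about $\Pr[X\notin I]$. Audits form a vector space of polynomial dimension, so gradient descent competes with that audit without finding $I$.

### 4.2 The Algorithm

Rescale so that $\sigma=1$, and decrease $\tau$ if necessary so that $\tau\le1$. Let $B$ be the least odd integer with $B\ge1000r^2/(\tau\gamma)$. Set

$$d_0=B^5,\qquad k=B^{5r+1},\qquad d=B^5k,\qquad m=2d+2.$$

Note that $k$ is odd. Until the end of Section 4.4, *polynomial* as a size bound means at most $N^{B^{O(r)}}$. We choose four more parameters $\Lambda,R,J,T$, in that order. Each equals $N^{B^{cr}}$ for a sufficiently large absolute constant $c$ of its own.

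**Definition 8** (Forecasts and audits). A *forecast* at anchor $a$ is a tuple $F=(L_0,\dots,L_M)$ of linear functionals on real polynomials of degree at most $m$ in $u\in\mathbb R^n$, satisfying:

- **(F1)** $L_i(p^2)\ge0$ for all $i$ and $\deg p\le d+1$.
- **(F2)** $L_i\big(c(a+u)\,p^2\big)\ge0$ for $i\ge1$, every constraint $c(x)\ge0$ of $Q_i$, and $\deg p\le d$.
- **(F3)** $\sum_iL_i(1)=1$, and $|L_i(u^\beta)|\le R^m$ for all $i,\beta$.

Write $L_Q=\sum_{i\ge1}L_i$ and $L=L_0+L_Q$. Let $z_F$ be the vector of values of $L_Q$ on monomials.

An *audit* is a real polynomial $P(z,u)$ of degree at most $k$ in $z$ and at most $m$ in $u$. Put $P_F=P(z_F,\cdot)$. The *score* is

$$S(P,F,\xi)=L_Q(1)+L(P_F)-\xi(P_F).$$

We identify functionals and audits with their coordinate vectors in monomial bases, which have polynomial dimension. The forecasts at $a$ form a compact convex set $K_a$ defined by semidefinite constraints. Write $\mathrm{ev}_u$ for evaluation at $u$.

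> **Algorithm 1: ForecastPAC**
>
> One *run* starts with $P_1=0$ and does the following for $j=1,\dots,T$.
>
> 1. Split a fresh observation into $(a_j,\xi_j)$.
> 2. Let $G(F)$ be the vector representing the linear form $F'\mapsto L_Q'(1)+L'\big((P_j)_F\big)$. Start from $F^1=(\mathrm{ev}_0,0,\dots,0)$. For $l<J$, let $F^{l+1}$ be the projection of $F^l+G(F^l)/\sqrt J$ onto $K_{a_j}$.
> 3. Choose $F_j$ uniformly from $F^1,\dots,F^J$, and record $S(P_j,F_j,\xi_j)$.
> 4. Let $g_j$ be the gradient of the affine map $P\mapsto S(P,F_j,\xi_j)$. Let $P_{j+1}$ be the projection of $P_j-g_j/\sqrt T$ onto $\{|P|\le\Lambda\}$.
>
> The run returns the average $v$ of its recorded scores.
>
> Estimate $\mathbb Ev$ to within $\gamma/4$ by a median of means of independent runs. **Accept** if the estimate is at most $\epsilon$. Otherwise **reject**.

### 4.3 Soundness

**Lemma 9.** *In each round, conditionally on the past, the expected score is at least $D(Q)-\gamma/8$.*

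**Proof.** Fix the current audit $P$. The forecast depends only on $a$ and independent coins. By (N2), we may therefore replace $\xi$ by $\mathrm{ev}_U$.

Let $F_X$ place $\mathrm{ev}_U$ in the first slot $i\ge1$ with $X\in Q_i$, or in slot 0 if there is none. Its other slots are zero. Then

$$S(P,F,\mathrm{ev}_U)-\mathbf 1[X\in Q]=\langle G(F),F-F_X\rangle.\tag{2}$$

If $|U|_\infty\le R$, then $F_X\in K_a$. The diameter of $K_a$ and the lengths $|G(F)|$ have polynomial bounds independent of $J$. By (1), the average of (2) over $F^1,\dots,F^J$ is at least $-\gamma/16$.

If $|U|_\infty>R$, then (F3) bounds the absolute value of (2) by $A|U|_\infty^{m(k+1)}$, where $A$ is polynomial and independent of $R$. Put $q=m(k+1)+1$. By (N1), this case costs at most

$$A\,\mathbb E|U|_\infty^q/R\le An(2\sqrt q)^q/R\le\gamma/16$$

in expectation. ∎

### 4.4 Completeness

**Lemma 10.** *Let $I$ have rank at most $r$ and margin $\tau$. There is an audit $P^*$ with $|P^*|\le\Lambda$, and a function $\mathrm{err}$ with $\mathbb E\,\mathrm{err}(U)\le\gamma/8$, such that for all $X$, $a$ and $F\in K_a$,*

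$$S(P^*,F,\mathrm{ev}_U)\le\mathbf 1[X\notin I]+\mathrm{err}(U).$$

The audit measures whether $X$ looks unlike the forecaster's own counterexamples, in the directions on which $I$ depends. It does not need the position of the boundary of $I$ relative to the anchor. This is why $D$ may have unbounded range.

**Proof.** Let $W$ be an $r\times n$ matrix with orthonormal rows whose span contains the coefficient vectors of $I$. Write $t=Wu$ and $t_0=WU$.

Extend each $L_i$ to complex coefficients. By (F1), $\|p\|_i=L_i(|p|^2)^{1/2}$ is a seminorm on polynomials of degree at most $d+1$, and it satisfies Cauchy–Schwarz.

**Step 1: features.** Let $\nu$ be the $(B+2)$-fold convolution of the uniform density on $[-b,b]^r$, where $b=2\sqrt r/\tau$. It is $B$ times continuously differentiable. Its support lies in the ball of radius $2r(B+2)/\tau\le\Omega:=B^2$.

The derivative of the uniform density in a unit direction $w$ is a signed measure of total variation at most $\sqrt r/b$. Differentiating $j$ different factors gives

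$$\int|\partial_w^j\nu|\le(\tau/2)^j\qquad(0\le j\le B).\tag{3}$$

In the complex Hilbert space $\mathcal H=L^2(\nu)$, define $\varphi(t)$ and its Taylor polynomial $\psi(t)$ by

$$\varphi_\omega(t)=e^{\mathrm i\omega\cdot t},\qquad\psi_\omega(t)=\sum_{j=0}^d\frac{(\mathrm i\omega\cdot t)^j}{j!}.$$

Then $|\varphi(t)|=1$. We charge the forecaster's truncation errors to the sum of squares

$$h(u)=\sum_{j=d_0}^{d+1}\frac{(2\Omega)^{2j}|t|^{2j}}{(j!)^2}.$$

For $|\omega|\le\Omega$ and unit $w\in\mathbb R^r$, we claim that

$$\|\psi_\omega\|_i^2\le L_i(1)+L_i(h),\tag{4}$$

$$\Big\|\sum_{j=d_0}^d\frac{(\mathrm i\omega\cdot t)^j}{j!}\Big\|_i^2\le L_i(h),\tag{5}$$

$$\Big\|\frac{(w\cdot t)(\omega\cdot t)^d}{d!}\Big\|_i\le\frac\tau2\,L_i(h)^{1/2}.\tag{6}$$

Both $\Omega^2|t|^2-(\omega\cdot t)^2$ and $|t|^2-(w\cdot t)^2$ are sums of squares. The corresponding inequalities can therefore be multiplied together under $L_i$.

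For (4), note that $|\psi_\omega|^2$ is even in $\omega\cdot t$ and agrees with $1$ through degree $d$. For $2j>d\ge2d_0$, its coefficient on $(\omega\cdot t)^{2j}$ has absolute value at most $4^j/(2j)!\le4^j/(j!)^2$. For (5), use the triangle inequality and then Cauchy–Schwarz with weights $4^{-j}$. For (6), the last term of $h$ bounds the left side by $(d+1)2^{-d-1}\Omega^{-1}L_i(h)^{1/2}$.

**Step 2: the audit.** Define positive semidefinite operators $\Gamma_i$ on $\mathcal H$ by

$$\langle\Gamma_if,f\rangle=\|\langle\psi(t),f\rangle\|_i^2.$$

They have finite rank, since $\psi$ is a polynomial of degree at most $d$ in $\omega$. Put $\Gamma=\sum_{i\ge1}\Gamma_i$, which is linear in $z_F$. Set

$$g(u)=\big\langle(\mathrm{Id}-\Gamma)^k\psi(t),\psi(t)\big\rangle,\qquad P^*_F=g-(3k+1)h.$$

This defines a real polynomial of degree at most $k$ in $z$ and $m$ in $u$. Its coefficients do not depend on $a$ or $R$.

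The absolute coefficients of $\psi_\omega$, as a polynomial in $u$, sum to at most $(1+\Omega\sqrt n)^d$. The operator $\Gamma$ has integral kernel $L_Q(\psi_\omega\overline{\psi_{\omega'}})$ with respect to the probability density $\nu$. So the absolute coefficients of $g$ sum to at most $2^k(1+\Omega\sqrt n)^{2d(k+1)}$. Those of $h$ sum to at most $(d+1)(4\Omega^2rn)^{d+1}$. Hence $|P^*|\le\Lambda$.

**Step 3: models of $I$ are nearly orthogonal to the forecast counterexamples.** We show that

$$X\in I\quad\Longrightarrow\quad\langle\Gamma\varphi(t_0),\varphi(t_0)\rangle\le2^{-B}+3L_Q(h).\tag{7}$$

Fix $i\ge1$. For $q\in Q_i$, the point $q+W^\top W(X-q)$ has the same image under $W$ as $X$, so it satisfies $I$. Hence $|W(X-q)|\ge\tau$. The convex set $W(Q_i-a)$ is therefore at distance at least $\tau$ from $t_0$. So there is a unit vector $w$ such that

$$s(u):=w\cdot(t-t_0)\ge\tau\quad\text{on }Q_i-a.$$

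By Farkas' lemma, $s-\tau$ is a nonnegative combination of $1$ and the functions $c(a+u)$ in (F2). For $\deg p\le d$, it follows that $\tau\|p\|_i^2\le L_i(s|p|^2)\le\|sp\|_i\|p\|_i$. Thus

$$\tau\|p\|_i\le\|sp\|_i.\tag{8}$$

Let $f_\omega=e^{-\mathrm i\omega\cdot t_0}\psi_\omega(t)$ and $p_j=\int f_\omega\,\partial_w^j\nu(\omega)\,d\omega$. These are polynomials in $u$ of degree at most $d$, and $p_0=\langle\psi(t),\varphi(t_0)\rangle$. Differentiating with respect to $\omega$ in direction $w$ gives

$$\partial_wf_\omega=\mathrm i\,sf_\omega-\mathrm i\,e^{-\mathrm i\omega\cdot t_0}(w\cdot t)\frac{(\mathrm i\omega\cdot t)^d}{d!}.$$

Integrate against $\partial_w^j\nu$, where $j<B$. By parts, the left side becomes $-p_{j+1}$. Now (3), (6) and (8) give

$$\tau\|p_j\|_i\le\|sp_j\|_i\le\|p_{j+1}\|_i+(\tau/2)^{j+1}L_i(h)^{1/2}.$$

Divide by $\tau^{j+1}$ and sum over $j<B$. Bounding $\|p_B\|_i$ by (3) and (4), we obtain

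$$\|p_0\|_i\le2^{-B}\big(L_i(1)+L_i(h)\big)^{1/2}+L_i(h)^{1/2}.$$

Hence $\|p_0\|_i^2\le2^{-B}L_i(1)+3L_i(h)$. Summing over $i\ge1$ proves (7).

**Step 4: the forecast counterexamples have low effective dimension.** Let $A=\big((\mathrm{Id}-\Gamma)_+\big)^k$, where the subscript denotes the positive part. Comparing eigenvalues gives

$$0\preceq A\preceq\mathrm{Id},\qquad A\succeq\mathrm{Id}-k\Gamma,\qquad\Gamma A\preceq\mathrm{Id}/k,\qquad\Gamma A\preceq\Gamma.$$

Let $\mathcal H_0$ consist of the polynomials in $\omega$ of degree below $d_0$. Its dimension is at most $d_0^r=k/B$. Vectors orthogonal to $\mathcal H_0$ see only the terms of $\psi$ of degree at least $d_0$. By (5), the trace of $\Gamma$ compressed to $\mathcal H_0^\perp$ is therefore at most $L_Q(h)$. Using $\Gamma A\preceq\mathrm{Id}/k$ on $\mathcal H_0$ and $\Gamma A\preceq\Gamma$ on its complement, we get

$$\operatorname{tr}(\Gamma A)\le1/B+L_Q(h).\tag{9}$$

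**Step 5: the score.** Put $\theta=|\psi(t_0)-\varphi(t_0)|$. Since $0\preceq A\preceq\mathrm{Id}$, the quantity $\langle A\psi(t_0),\psi(t_0)\rangle$ is nonnegative and at least $\langle A\varphi(t_0),\varphi(t_0)\rangle-2\theta$. With (7), this gives

$$\langle A\psi(t_0),\psi(t_0)\rangle\ge\mathbf 1[X\in I]-k2^{-B}-3kL_Q(h)-2\theta.\tag{10}$$

Since $k$ is odd, $(\mathrm{Id}-\Gamma)^k\preceq\mathrm{Id}$. By (4),

$$L_0(g)=\operatorname{tr}\big(\Gamma_0(\mathrm{Id}-\Gamma)^k\big)\le\operatorname{tr}\Gamma_0\le L_0(1)+L_0(h).\tag{11}$$

Take an orthonormal eigenbasis $(e_j)$ of $\Gamma$ with eigenvalues $\lambda_j$. Put $y_j=|\langle\psi(t_0),e_j\rangle|^2$, so that $\sum_jy_j\le(1+\theta)^2$. Then

$$\begin{aligned}L_Q(g)-g(U)&=\sum_j(\lambda_j-y_j)(1-\lambda_j)^k\\&=\operatorname{tr}(\Gamma A)-\langle A\psi(t_0),\psi(t_0)\rangle+\sum_{\lambda_j>1}(y_j-\lambda_j)(\lambda_j-1)^k.\end{aligned}$$

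A term of the last sum is positive only if $\lambda_j<y_j\le(1+\theta)^2$. That sum is therefore at most $(1+\theta)^2(2\theta+\theta^2)^k$.

Substitute this and (9)–(11) into

$$S(P^*,F,\mathrm{ev}_U)=L_Q(1)+L_0(g)+L_Q(g)-g(U)-(3k+1)\big(L(h)-h(U)\big).$$

The term $-(3k+1)L(h)$ absorbs all the terms in $L_0(h)$ and $L_Q(h)$. Since $L_0(1)+L_Q(1)=1$, the claimed inequality holds with

$$\mathrm{err}(U)=\frac1B+k2^{-B}+2\theta+(1+\theta)^2(2\theta+\theta^2)^k+(3k+1)h(U).$$

**Step 6: the error is small.** By (N1) and Minkowski's inequality, $\big\||t_0|\big\|_q\le2\sqrt{rq}$ for $q\ge2$. Using $j!\ge(j/e)^j$ and $B\ge1000r$,

$$\mathbb Eh(U)\le\sum_{j\ge d_0}\Big(\frac{32e^2r\Omega^2}{j}\Big)^j\le\sum_{j\ge d_0}4^{-j}\le2^{-B}.$$

Taylor's theorem gives $\theta\le(\Omega|t_0|)^{d+1}/(d+1)!$, so

$$\|\theta\|_{2k+2}\le\Big(\frac{4e^2r\Omega^2(2k+2)}{d+1}\Big)^{(d+1)/2}\le2^{-B}.$$

The terms of $\mathrm{err}$ involving $\theta$ form a polynomial of degree $2k+2$ with nonnegative coefficients. Their expectation is at most their value at $\theta=2^{-B}$. Hence

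$$\mathbb E\,\mathrm{err}(U)\le1/B+(4k+15)2^{-B}\le2/B\le\gamma/8.$$

The middle inequality uses $k=B^{5r+1}$ and $B\ge1000r^2$. ∎

**Proof of Theorem 7.** By (F3) and (N2), $\mathbb E|g_j|^2$ has a polynomial bound independent of $T$. The same holds for the second moment of each score, and hence of $v$. So a polynomial number of runs, times $\log(2/\delta)$, estimates $\mathbb Ev$ to within $\gamma/4$ with probability $1-\delta$. Each run makes polynomially many projections, which gives the time bound.

If $\Delta\Rightarrow\alpha$ is not $(1-\epsilon-\gamma)$-valid, then $D(Q)>\epsilon+\gamma$. Lemma 9 gives $\mathbb Ev>\epsilon+7\gamma/8$, and the algorithm rejects.

Suppose instead that $I$ is as in Definition 4, and take $P^*$ from Lemma 10. By (1) and the choice of $T$,

$$\mathbb Ev\le\frac1T\sum_j\mathbb E\,S(P^*,F_j,\xi_j)+\frac\gamma8.$$

By (N2) and Lemma 10, each expectation in the sum is at most $\Pr[X\notin I]+\gamma/8$. Thus $\mathbb Ev\le\epsilon-3\gamma/4$, and the algorithm accepts. ∎

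### 4.5 A Fully Polynomial Algorithm

For larger margins a simpler test works. It asks how many readings can be moved into $Q$ by corrections that, taken together, have the second moments of noise.

> **Algorithm 2: RepairPAC**
>
> Given readings $Y_1,\dots,Y_T$, maximise $\frac1T\sum_{j,i}p_{ji}$ over weights $p_{ji}\ge0$ and points $q_{ji}\in Q_i$, subject to $\sum_ip_{ji}\le1$ for each $j$ and
> $$\frac1T\sum_{j,i}p_{ji}(q_{ji}-Y_j)(q_{ji}-Y_j)^\top\preceq2\sigma^2\,\mathrm{Id}.\tag{12}$$
> Compute the optimum to within $\gamma/8$. **Accept** if the result is at most $\epsilon$. Otherwise **reject**.

**Theorem 11.** *Let $(X,Y)$ have any joint law with $\mathbb E(w\cdot(Y-X))^2\le\sigma^2$ for all unit $w$. If $\tau\ge8\sigma\sqrt{r/\gamma}$, then RepairPAC decides $\alpha$ at rank $r$ and margin $\tau$ from*

$$T=O\Big(\frac n\gamma\log\frac{2n}\delta+\frac1{\gamma^2}\log\frac2\delta\Big)$$

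*independent readings. Its running time is polynomial in $N$, $1/\gamma$ and $\log(1/\delta)$.*

For bounded interval data, $Y$ can be the vector of midpoints.

**Proof.** Write $Q_i=\{x:A_ix\le b_i\}$ and substitute $v_{ji}=p_{ji}(q_{ji}-Y_j)$. Membership in $Q_i$ and (12) become

$$A_iv_{ji}\le p_{ji}(b_i-A_iY_j),\qquad\begin{pmatrix}C_{ji}&v_{ji}\\v_{ji}^\top&p_{ji}\end{pmatrix}\succeq0,\qquad\sum_{j,i}C_{ji}\preceq2\sigma^2T\,\mathrm{Id}.$$

This is a semidefinite program of polynomial size. Put $Z_j=Y_j-X_j$.

For soundness, give weight one to the point $X_j$ whenever $X_j\in Q$ and $|Z_j|^2\le8\sigma^2n/\gamma$. By Markov's and Hoeffding's inequalities, the objective is at least $D(Q)-\gamma/4$ with probability $1-\delta/2$. The summands in (12) are independent and positive semidefinite. They have norm at most $8\sigma^2n/\gamma$ and mean at most $\sigma^2\mathrm{Id}$. By the matrix Chernoff bound [Tropp, 2012], (12) fails with probability at most $n\exp(-T\gamma/(24n))\le\delta/2$.

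For completeness, fix $I$ and take $W$ as in Lemma 10. Call $j$ *good* if $X_j\in I$ and $|WZ_j|\le\tau/2$. Since $\mathbb E|WZ_j|^2\le r\sigma^2$, with probability $1-\delta$ the fraction of other indices is at most

$$\Pr[X\notin I]+4r\sigma^2/\tau^2+\gamma/8.$$

For good $j$, every $q\in Q$ satisfies $|W(q-X_j)|\ge\tau$, as in Step 3. So $|W(q-Y_j)|\ge\tau/2$. Taking the trace of (12) against $W^\top W$ shows that good indices contribute at most $8r\sigma^2/\tau^2$ to any feasible objective value. The optimum is therefore at most

$$\epsilon-\gamma+\gamma/8+12r\sigma^2/\tau^2\le\epsilon-\gamma/2.\qquad∎$$

## 5 Applying PAC-Semantics to Optimisation

Let $f$ be a linear objective whose values on $\Delta$ lie in a known interval $[l_0,u_0]$. Following OptimisePAC [Rader et al., 2021], bisect this interval $s$ times with queries $f\le b$. Each query uses fresh examples and confidence parameter $\delta/s$. Acceptance lowers the upper endpoint, and rejection raises the lower endpoint.

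**Corollary 12.** *Use either algorithm with $r=1$, under the assumptions of its theorem. With probability $1-\delta$, the final upper endpoint $u$ makes $\Delta\Rightarrow f\le u$ a $(1-\epsilon-\gamma)$-valid formula. Moreover,*

$$u\le\sup\{f(x):x\in\Delta,\ \operatorname{dist}(x,I)<\tau\}+2^{-s}(u_0-l_0)$$

*for every $(1-\epsilon+\gamma)$-valid conjunction $I$ of inequalities for which this set is nonempty.*

**Proof.** By a union bound, all calls are correct with probability $1-\delta$. The upper endpoint is $u_0$ or an accepted bound, which gives validity. If $b$ is at least the supremum, then $I$ proves $f\le b$ with margin $\tau$. Such a query is accepted, by Proposition 3. So the lower endpoint never exceeds the supremum. ∎

## 6 Analysis of the Limits

In this section $\Delta$ is empty and $\delta=1/3$. The noise is $\mathcal N(0,\sigma^2\mathrm{Id})$, with $\sigma=1$ except in Proposition 16. Let $\alpha_n=\bigvee_i(x_i>0)$, whose set of counterexamples is $Q=(-\infty,0]^n$.

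**Lemma 13.** *Let $\ell\ge2$ be even and let $\lambda>0$. There are distributions $\mu,\mu'$ on $\mathbb R$, with all probabilities multiples of $2^{1-\ell}$, such that $\mu(\{\lambda\})=2^{1-\ell}$ and $\mu'((-\infty,0])=1$. After noise is added, $\mu^{\otimes n}$ and $\mu'^{\otimes n}$ are within total variation $n\lambda^\ell\sqrt{\ell!}$.*

**Proof.** Take the laws of $\lambda(V-\ell+1)$, where $V\sim\mathrm{Bin}(\ell,1/2)$ is conditioned to be even for $\mu$ and odd for $\mu'$. Let $\phi$ be the standard Gaussian density. Then $(\mu-\mu')*\phi$ is $2^{1-\ell}$ times an $\ell$-th finite difference of $\phi$ with step $\lambda$. Its $L^1$ norm is at most $\lambda^\ell\int|\phi^{(\ell)}|\le\lambda^\ell\sqrt{\ell!}$, since the $\ell$-th Hermite polynomial has second moment $\ell!$. Sum over the coordinates. ∎

### 6.1 Counting Failures

A *counting rule* applies the same pass/fail test to each observation, and accepts if the number of failures is at most a threshold. The test may be randomised and computationally unbounded. DecidePAC is such a rule, however each reading is converted to a box.

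**Theorem 14.** *Fix $\kappa>0$, $\epsilon=1/2$ and $\gamma=1/4$. No counting rule with $n^{O(1)}$ examples decides $\alpha_n$ at rank one and margin $\tau=n^{1/2-\kappa}$.*

**Proof.** Suppose the rule uses $T$ examples. Let $f(x)$ be the probability that a noisy observation of $x$ fails the test. The rule must reject a point mass at $x\in Q$. By Proposition 3, it must accept a point mass at $x'$ if $\operatorname{dist}(x',Q)\ge\tau$. Its acceptance probability is a nonincreasing, $T$-Lipschitz function of the failure probability. Hence $f(x)-f(x')\ge1/(3T)$ for all such pairs.

Apply Lemma 13 with $\lambda=n^{-\kappa/2}$ and fixed $\ell$. Under $\mu^{\otimes n}$, at least $2^{-\ell}n$ coordinates equal $\lambda$, except with probability $e^{-\Omega(n)}$. For large $n$, such points are at distance at least $\tau$ from $Q$. The distribution $\mu'^{\otimes n}$ is supported on $Q$. Averaging $f$ under both gives

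$$1/(3T)\le n^{1-\kappa\ell/2}\sqrt{\ell!}+e^{-\Omega(n)}.$$

Since $\ell$ is arbitrary, $T$ is superpolynomial. ∎

### 6.2 Rank, Noise and Accuracy

A *statistical query* algorithm [Kearns, 1998] sees only expectations of $[0,1]$-valued functions of an observation, up to an adversarial additive tolerance.

**Theorem 15.**

1. *For fixed $\kappa>0$, $\epsilon=1/2$ and $\gamma=1/4$, deciding $\alpha_n$ at rank $n$ and margin $n^{1/2-\kappa}$ needs superpolynomially many examples.*
2. *For $n=1$, $\epsilon=3/8$, $\gamma=1/10$ and $\tau\le1$, deciding the query $x>-\tau$ at rank one and margin $\tau$ needs $\Omega(e^{1/(2\tau^2)})$ examples.*
3. *For every integer $C\ge1$ there is $c>0$ such that the following holds for large $n$. With $\gamma=1/n$ and $\epsilon=1-2\gamma$, no algorithm making $n^C$ statistical queries of tolerance $n^{-C}$ decides $\alpha_n$ at rank one and margin $\gamma^{-c}$.*

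Part 3 also shows that a fully polynomial statistical query algorithm needs a margin growing as a power of $1/\gamma$, as in Theorem 11.

**Proof.** *Part 1.* Use the two distributions from Theorem 14. Under $\mu^{\otimes n}$, the formula "at least $2^{-\ell}n$ coordinates are at least $\lambda$" has the required validity and margin. Under $\mu'^{\otimes n}$, the query always fails. Their observations are within total variation $O(n^{1-\kappa\ell/2})$, for any fixed even $\ell$.

*Part 2.* The density $f(x)=(1-\cos x)/(\pi x^2)$ has Fourier transform $(1-|\omega|)_+$. For $s\in\{0,1/2\}$, let $D_s$ put mass $\pi f(\pi(j+s))$ at $2\tau(j+s)$ for each $j\in\mathbb Z$. By Poisson summation, both are probability distributions, and their characteristic functions agree on $|\omega|\le\pi/(2\tau)$.

Both distributions are symmetric, and $D_0(\{0\})=1/2$. Under $D_0$, the formula $x\ge0$ is $3/4$-valid and has margin $\tau$, so we must accept. Under $D_{1/2}$, the query holds with probability $1/2$, so we must reject.

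By Fourier inversion, the two noisy densities differ pointwise by $O(e^{-1/\tau^2})$. Each has mass $O(1/H)$ outside $[-H,H]$. Taking $H=e^{1/(2\tau^2)}$ bounds their total variation by $O(e^{-1/(2\tau^2)})$.

*Part 3.* Put $t=8C+4$ and $c=1/(20t)$. Let $q$ be the largest power of two not exceeding $n^{1/(4t)}$. Apply Lemma 13 with $\lambda=q^{-1/4}$, and with a constant $\ell$ that makes the total variation at most $n^{-C}$. For large $n$, there is a map $\mathbb F_q\to\mathbb R$ that takes the uniform distribution to $\mu$ and takes $0$ to $\lambda$.

For a set $S$ of $q$ coordinates, define $D_S$ as follows. Draw a uniformly random polynomial over $\mathbb F_q$ of degree below $t$. Fill the coordinates in $S$ with the images of its $q$ values. Draw the other coordinates independently from $\mu$.

Any $t$ coordinates of $D_S$ are independent with law $\mu$. The zero polynomial makes $\sum_{i\in S}x_i\ge\lambda q$ hold with probability at least $q^{-t}\ge3\gamma$. This inequality has margin $q^{1/4}\ge n^c$. So every $D_S$ must be accepted, while $\mu'^{\otimes n}$ must be rejected.

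Let $R_S$ be the density of $D_S$ with respect to $\mu^{\otimes n}$. In $L^2(\mu^{\otimes n})$, the inner product $\langle R_S-1,R_{S'}-1\rangle$ depends only on the marginals on $S\cap S'$. It is zero if $|S\cap S'|\le t$, and it always has absolute value at most $2^{\ell|S\cap S'|}$. For independent uniform sets, $\Pr[|S\cap S'|\ge j]\le(q^2/n)^j$. Thus

$$\mathbb E_{S,S'}\big|\langle R_S-1,R_{S'}-1\rangle\big|\le\sum_{j>t}(2^\ell q^2/n)^j\le n^{-t/2}.$$

Averaging over the noise turns a statistical query into a $[0,1]$-valued function $g$ of $X$. Let $\chi_S$ be the sign of $\langle g,R_S-1\rangle$. By Cauchy–Schwarz,

$$\mathbb E_S|\langle g,R_S-1\rangle|=\big\langle g,\mathbb E_S\,\chi_S(R_S-1)\big\rangle\le n^{-t/4}=n^{-2C-1}.$$

Answer every query by its value under $\mu^{\otimes n}$. These answers are valid for $\mu'^{\otimes n}$, so the algorithm rejects with probability at least $2/3$. By Markov's inequality and a union bound, they are also valid for a random $D_S$ with probability at least $1-1/n$. So it accepts with probability at least $2/3-1/n$, a contradiction. ∎

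### 6.3 Explicit Learning

**Proposition 16.** *Let $\sigma=\tau$, and suppose some $0.99$-valid inequality proves a given clause $\alpha$ with margin $\tau$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds, on all such inputs with probability $2/3$, a $0.51$-valid conjunction of inequalities that entails $\alpha$.*

**Proof.** Consider points $z_j$ of the hypercube with labels $y_j\in\{\pm1\}$. It is NP-hard to distinguish the case where some halfspace classifies a $0.99$ fraction correctly from the case where none classifies more than a $0.505$ fraction [Guruswami and Raghavendra, 2009].

Let $D$ be uniform on the vectors $y_j(z_j,1)$, and let $\alpha$ be the clause expressing $x\ne0$. In the first case, some inequality $w\cdot x\ge1$ is $0.99$-valid. Standard bounds for linear programs let us take $|w|\le2^{\mathrm{poly}(n)}$. Choose $\sigma=\tau=2^{-\mathrm{poly}(n)}$ accordingly and simulate the noise.

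A conjunction that entails $\alpha$ contains an inequality violated by $0$. That inequality implies $w'\cdot x>0$ for some $w'$. If the conjunction is $0.51$-valid, then $w'$ classifies a $0.51$ fraction correctly, which we can verify. ∎

## 7 Related Work

Two lines of research meet here. In PAC-Semantics, Juba [2013] developed implicit learning under the masking model of Michael [2010]. It was extended to first-order logic [Belle and Juba, 2019], arithmetic theories [Mocanu et al., 2020] and intervals [Rader et al., 2021]. Juba [2019] and Ge et al. [2026] combine it with sum-of-squares reasoning. In these results, implicitly learned constraints on individual examples must be witnessed. Ge and Juba [2026] instead assume that violations are visible with sufficient probability, and obtain completeness for perfectly valid premises.

Kou, Wang and Meka [2027] learn margin halfspaces explicitly from randomly erased examples, using unbiased estimates of a polynomial loss. Their data lie in the unit ball and are perfectly separable. Our knowledge may have arbitrary exceptions, which is the source of the hardness in Proposition 16.

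The second line supplies our tools.

- Splitting a Gaussian observation is data fission [Leiner et al., 2025]. Tuan and Hiep [2026] use it together with anchors for Gaussian mixtures.
- The forecasting game follows defensive forecasting [Vovk et al., 2005] and outcome indistinguishability [Dwork et al., 2021]. The closest version is that of Farina and Perdomo [2026], who forecast moment vectors by solving expected variational inequalities.
- Conditions (F1) and (F2) are the moment relaxation of Lasserre [2001].
- The polynomial $g$ adapts the spectral support estimators of De Vito, Rosasco and Toigo [2014].
- Constraint (12) is in the spirit of second-moment certificates in robust estimation [Steinhardt et al., 2018].
- Part 2 of Theorem 15 is a form of the classical obstruction to Gaussian deconvolution [Carroll and Hall, 1988]. Part 3 uses the correlation method of Feldman et al. [2017].

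The main new ingredient is Lemma 10. It shows that one audit, of degree independent of $n$, limits every sum-of-squares forecaster to nearly the failure rate of the best implicit knowledge base.

## 8 Conclusion

Implicit learning in linear arithmetic remains efficient when individual examples do not witness the knowledge being used. Under splittable noise, with fixed rank and accuracy, any constant ratio of margin to noise suffices, for every distribution and every rate of exceptions. Counting failures cannot achieve this, and unless $\mathrm{NP}=\mathrm{RP}$, neither can learning the inequalities first. It remains open whether the running time of Theorem 7 can be reduced to $f(r,\sigma/\tau,1/\gamma)\,N^{O(1)}$. We have not evaluated either algorithm empirically.

## Appendix: Precision of the Convex Programs

For rational data, include in $N$ the bit lengths of $\sigma$, $\tau$ and a reading. The ellipsoid method needs a bounded feasible set with a known inner ball [Grötschel et al., 1988].

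Relax each constraint of $Q_i$ by $2^{-\mathrm{poly}(N)}$. By Hoffman's error bound for linear systems, we can choose this amount so that every new point is within $\tau/8$ of $Q_i$. Enlarging $Q$ preserves soundness. The margin remains at least $7\tau/8$. We run ForecastPAC with that margin, and the last inequality in the proof of Theorem 11 still holds. Each enlarged $Q_i$ contains a computable rational cube on which its constraints hold strictly.

For $K_a$, put in each slot $i\ge1$ an exponentially small multiple of the uniform measure on this cube, translated by $-a$. Put the remaining mass uniformly on $[-1,1]^n$ in slot 0. The matrices in (F1) and (F2) are then positive definite and rational of polynomial bit length, so their least eigenvalues are at least $2^{-\mathrm{poly}}$. The bounds in (F3) are strict. This gives an inner ball in the hyperplane $\sum_iL_i(1)=1$.

We can therefore compute, in polynomial time, a point of $K_a$ exponentially close to any projection. This changes (1) by an exponentially small amount. For RepairPAC, small positive weights on the centres of the cubes, with slightly enlarged matrices $C_{ji}$, give an inner ball in the same way.
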